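\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{assP}{Assumption P}
\newtheorem*{assL}{LPN hypothesis}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\E{\mathbf{E}}
\def\Prob{\mathbf{P}}
\def\D{\mathcal{D}}
\def\one{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Sigmoid Gaussian Process Survival Posteriors Can Be Intractable\\ on Data Drawn from the Prior, Assuming Subexponential LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of Bayesian inference in the survival model of Fern\'andez, Rivera and Teh, whose hazard is a Weibull baseline times the logistic function of a Gaussian process. Assuming that learning parity with noise (LPN) is subexponentially hard, we show that the posterior cannot be approximated in polynomial time, even when the parameter is drawn from the prior and the data from the model. The result concerns $n$ patients followed for a fixed time and a covariate distribution that we construct on $[0,1]^d$, with $d\le n^\varepsilon$. It covers the squared exponential kernel, with or without gamma and log-normal hyperpriors, and its random Fourier approximation. With probability tending to one, every polynomial-time sampler of the signs of the covariate effects is at total variation distance $1-o(1)$ from their posterior law. We also construct a randomised trial in which, on an event of prior probability bounded away from zero, the exact posterior finds the sign of the treatment effect from $n^{5/6+\varepsilon}$ patients, while polynomial-time methods given $n$ patients do no better than a coin toss. With a softplus link and fixed hyperparameters, the signs can be sampled in polynomial time for every data set.
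\end{abstract}

\section{Introduction}

Survival analysis asks how the time until an event, such as the death of a patient, depends on covariates. The dependence is usually described by the hazard, which is the rate at which the event occurs among those still at risk. The Cox model \cite{cox} takes the hazards of different patients to be proportional. Fern\'andez, Rivera and Teh \cite{frt} removed this restriction by multiplying a parametric baseline by the logistic function of a Gaussian process in time and covariates.

The logistic function is there for computational reasons. Because it is bounded, a lifetime is the first accepted point of a thinned Poisson process. Imputing the rejected points, as in \cite{amm,raoteh}, gives a Markov chain whose invariant law is the exact posterior. Each step of the chain is tractable, but this leaves open how many steps are needed. The authors of \cite{frt} report sensitivity to the initial state and difficulties with many covariates, and leave both as future work. Behind these two problems lies the question of whether the posterior can be computed efficiently by any method.

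The statistical theory is encouraging. Posterior consistency is proved in \cite{ft}, and contraction rates for the related Poisson model in \cite{kvz}. Less is known about computation. Under boundedness conditions, samplers that impute rejected points are uniformly ergodic, with a bound that deteriorates exponentially in the sample size \cite{rld}. Polynomial bounds are available for log-concave posteriors \cite{dal,az}, and for some others when a good initial state can be found \cite{nw}. The posterior of \cite{frt} need not be log-concave.

There are several kinds of negative results. Fitting one sigmoid neuron to arbitrary data is NP-hard \cite{sima}, but such data need not come from the model. Local Markov chains can fail from a cold start in nonlinear regression with Gaussian priors \cite{bmnw}, which does not exclude other algorithms. Cryptographic lower bounds are known for periodic links \cite{szb}, for priors that encode a one-way function \cite{gupta}, and for random networks whose input distribution is chosen after the weights \cite{dv}. Monotone links are usually regarded as benign, since the regression function can be estimated efficiently at a polynomial rate \cite{kkks}. The closest mechanism to ours appears in the statistical query lower bounds for noisy halfspaces of \cite{ddk1,ddk2}, which exploit the small low-degree Fourier mass of a biased threshold function. To our knowledge, no published result rules out all efficient samplers for a Gaussian prior, a monotone link and data generated from that prior.

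In this paper we prove such a result for the model of \cite{frt}, assuming the subexponential hardness of learning parity with noise. We work with a fixed follow-up time, smooth stationary priors, and an explicit distribution of at most $n^\varepsilon$ bounded covariates. For each covariate we consider the posterior probability that it lowers the hazard at a given time. The constant answer $1/2$ approximates all these probabilities within $1/2$. We show that, with probability tending to one, a polynomial-time algorithm fails to achieve any smaller constant. Hence, in this setting, no efficient choice of initial state, transition kernel or deterministic approximation solves the problems raised in \cite{frt}.

The proof uses the flat upper tail of the logistic function. There, a sum of covariate effects enters the hazard as a small \emph{product}. Almost all the Fourier mass of this product lies on interactions of high order, which we simulate from noisy parities. The secret of the parity problem only permutes independent coefficient functions, so the parameter keeps exactly its prior law. The exact posterior recovers the product because the model has few parameters.

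\section{Model}

A patient with covariates $x\in[0,1]^d$ has a lifetime $T^*$ with hazard
\begin{equation}\label{model}
\lambda(t\mid x)=\lambda_0(t)\,\sigma(l(t,x)),\qquad l(t,x)=g_0(t)+\sum_{j=1}^d x_jg_j(t),\qquad \sigma(u)=\frac1{1+e^{-u}}.
\end{equation}
The baseline is $\lambda_0(t)=2\beta t^{\alpha-1}$. The pair $(\alpha,\beta)$ has any fixed prior on $(0,\infty)^2$, possibly a point mass. Independently of it, $g_0,\dots,g_d$ are independent copies of a process $G$ satisfying the following condition.

\begin{assP}
The process $(G(t))_{t\in\R}$ is strictly stationary, has infinitely differentiable paths and has the same law as $-G$. All its derivatives have finite variance. Moreover $\Prob(G(0)=0)=0$, $\E e^{a|G(0)|}<\infty$ for some $a>0$, and $\kappa(t)=\E[G(0)G(t)]\ge0$ for all $t$.
\end{assP}

Assumption P holds for the centred Gaussian process with a squared exponential kernel. It still holds when the variance has a gamma prior and the length scale an independent log-normal prior, since the former has an exponential moment and the latter has all negative moments. It also holds for the random Fourier version of either process, with any fixed number of features and Gaussian frequencies. Thus it covers the priors used in the experiments of \cite{frt}.

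We write $\omega=(\alpha,\beta,g_0,\dots,g_d)$ for the parameter, $\Pi$ for its prior, $S_\omega(t\mid x)$ for the survival function and $\Lambda=\int_0^1\lambda_0$. The covariates of the patients are drawn independently from a known law $\mu_n$, called the design, which does not depend on $\omega$. Follow-up ends at time $1$, so the outcome of a patient is
\[
y=(T,\delta),\qquad T=\min(T^*,1),\qquad \delta=\one\{T^*\le1\}.
\]
The covariates and outcomes of the first $N$ patients are denoted by $D_N$. Throughout, \emph{$\omega$ is drawn from $\Pi$ and the data are drawn from \eqref{model}}. We abbreviate ``with probability tending to one as $n\to\infty$'' to w.h.p. Uniform norms are taken over $[0,1]$.

\subsection{Efficient algorithms}

An \emph{efficient algorithm} is a sequence of randomised Boolean circuits of size polynomial in $n$, which read the data to polynomially many binary digits. This includes every polynomial-time randomised algorithm. The circuits may depend on the prior and the design.

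Let $\rho\in(0,1)$ and $s\in\F_2^\ell$. A \emph{noisy parity} of $s$ is a pair $(u,\zeta)$, where $u$ is uniform on $\F_2^\ell$ and $\zeta\in\{-1,1\}$ has conditional mean $\rho(-1)^{u^\top s}$. The LPN problem is to distinguish independent noisy parities of one uniformly drawn $s$ from independent uniform pairs. The advantage of a circuit is the absolute difference between its acceptance probabilities in the two cases.

\begin{assL}
There is $\rho\in(0,1)$ such that, for every constant $C$, the largest advantage of a circuit of size at most $2^{C\sqrt\ell}$ tends to zero as $\ell\to\infty$.
\end{assL}

Hardness at this level is used in cryptography, for example in \cite{yz}. The best known algorithms take time $2^{O(\ell/\log\ell)}$ \cite{bkw}. From now on $\rho$ is the constant in the hypothesis.

\section{Inference}

Fix $t_0\in[0,1]$ and put $Z_j=\one\{g_j(t_0)<0\}$. Thus $Z_j=1$ when raising covariate $j$ lowers the hazard at time $t_0$. Under the prior, $Z=(Z_1,\dots,Z_d)$ consists of independent fair bits. We state our results for this finite summary, so that they do not depend on how an algorithm represents a function.

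\subsection{A single treatment effect}

\begin{theorem}\label{thm1}
Suppose that Assumption P and the LPN hypothesis hold, and let $0<\varepsilon<1/6$. For all large $n$ there are a design $\mu_n$ with $d\le n^\varepsilon$, whose first covariate is a fair bit independent of the others, and an event $\mathcal G_n$ determined by $g_2,\dots,g_d$, such that $\liminf\Prob(\mathcal G_n)>0$ and the following hold.
\begin{enumerate}
\item[(a)] If $n^{5/6+\varepsilon}\le N\le n$, then $\E\big[\,|\Pi(Z_1=1\mid D_N)-Z_1|\;\big|\;\mathcal G_n\big]\to0$.
\item[(b)] Every efficient algorithm $\mathcal A$ with output in $\{0,1\}$ satisfies $\Prob(\mathcal A(D_n)=Z_1\mid\mathcal G_n)\to1/2$.
\end{enumerate}
\end{theorem}

The first covariate is a randomised treatment. On $\mathcal G_n$, the exact posterior determines whether it helps, using a vanishing fraction of the patients. Efficient methods, Bayesian or not, cannot determine this from all of them.

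\subsection{Adding centres}

By repeating the trial in $O(\log n)$ centres we remove the conditioning.

\begin{theorem}\label{thm2}
Suppose that Assumption P and the LPN hypothesis hold, and let $\varepsilon>0$. For all large $n$ there is a design $\mu_n$ with $d\le n^\varepsilon$ for which the following hold.
\begin{enumerate}
\item[(a)] If an efficient algorithm outputs numbers $\hat p_1,\dots,\hat p_d$, then for every $a<1/2$,
\[
\Prob\Big(\max_{1\le j\le d}|\hat p_j-\Pi(Z_j=1\mid D_n)|\le a\Big)\to0.
\]
\item[(b)] If an efficient algorithm outputs an element of $\{0,1\}^d$, then the total variation distance between the law of its output given $D_n$ and the posterior law of $Z$ tends to $1$ in probability.
\end{enumerate}
\end{theorem}

The constants $1/2$ and $1$ are the largest possible. Part (b) applies to the sampler of \cite{frt}, with or without random features, whenever its initialisation and its run take polynomial time. Both theorems are proved in Section~\ref{sec:proofs}.

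\subsection{Changing the link}

The theorems hold in particular when all hyperparameters are fixed. In that case the difficulty disappears if the link is changed. The next proposition, proved in the appendix, combines the concavity criterion of \cite{pan} with log-concave sampling.

\begin{proposition}\label{soft}
Replace $\sigma$ by $\sigma_+(u)=\log(1+e^u)$. Let the baseline be fixed, and let $G$ be a centred Gaussian process with a fixed squared exponential kernel. Then an efficient algorithm samples the posterior law of $Z$ with total variation error $o(1)$, uniformly over all data sets with $n$ patients and $d\le n$ covariates in $[0,1]$.
\end{proposition}

\section{Covariate design}\label{sec:design}

We may assume $\varepsilon<1/6$. Put $\eta=\varepsilon/6$. Let $r\ge1$ and then an integer $m\ge r/\kappa(0)$ be large constants, chosen in Proposition~\ref{prior}. Let $q=2^b$ be the power of two in $[e^r,2e^r)$, and define
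\[
K=\Big\lfloor\frac{\log n}{6r}\Big\rfloor,\qquad L=\Big\lfloor\frac{\eta\log_2n}{b}\Big\rfloor,\qquad k=\lceil\eta K\rceil,\qquad \theta=\Big(\frac72+\eta\Big)rK .
\]
There are $R$ centres, where $R=1$ for Theorem~\ref{thm1} and $R=K$ for Theorem~\ref{thm2}. Each centre has its own covariates. A patient belongs to a uniformly chosen centre, and the covariates of all other centres are zero for that patient. The covariates of the patient's own centre are the following.
\begin{enumerate}
\item A treatment $A$, uniform on $\{0,1\}$.
\item A set of $K^2$ covariates equal to $1$.
\item The indicators of $K$ categorical factors. The level $(M_f,a_f)$ of factor $f$ is uniform on $\F_2^{b\times L}\times\F_2^b$. Each possible level has $m$ covariates, which equal $\sqrt{r/(m\kappa(0))}$ if the level is taken and $0$ otherwise.
\end{enumerate}
The treatment and the factors are independent. For large $n$ we have $d=R(1+K^2+mK2^{b(L+1)})\le n^{2\eta}$.

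Within a centre we write $x=(A,M,a)$, where $M=(M_f)_{f\le K}$ and $a=(a_f)_{f\le K}$. We denote the uniform average over $x$ by $\av{\cdot}$, and the average over $a$ alone by $\av{\cdot}_a$. The latent function in the centre is
\begin{equation}\label{latent}
l(t,x)=\vartheta(t)+A\gamma(t)+\sum_{f=1}^Kw_{f,M_f,a_f}(t),\qquad \vartheta=g_0+Kh .
\end{equation}
Here $\gamma$ is the treatment coefficient and $Kh$ is a sum of $K^2$ copies of $G$. The level effects are independent copies of
\begin{equation}\label{w}
w=\sqrt{r/(m\kappa(0))}\,(G_1+\dots+G_m),
\end{equation}
where the $G_i$ are independent copies of $G$. We call the centre \emph{saturated} if
\[
(7/2+5\eta/4)r<h(t)<(7/2+7\eta/4)r\qquad\text{for all }t\in[0,1].
\]
Since $\|g_0\|_\infty\le\eta rK/4$ w.h.p., we have w.h.p.\ that every saturated centre satisfies
\begin{equation}\label{window}
\theta\le\vartheta(t)\le\theta+\eta rK\qquad\text{for all }t\in[0,1].
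\end{equation}

Two quantities will control our errors. For given $M$ and $z\in\F_2^b$, let $V_{f,z}=\max_{t\in[0,1]}e^{-w_{f,M_f,z}(t)}$ and $\Sigma_f=\sum_zV_{f,z}$. Define
\[
W_M=e^{-\theta}\prod_{f=1}^K\Sigma_f,\qquad
B_M=e^{-2\theta}\sum_{\substack{F\subseteq\{1,\dots,K\}\\|F|<k}}\ \prod_{f\in F}\Big(\frac1q\sum_zV_{f,z}^2\Big)\prod_{f\notin F}\Big(\frac{\Sigma_f}q\Big)^2 .
\]
The next proposition, proved in the appendix, collects the estimates we need on the prior.

\begin{proposition}\label{prior}
The constants $r$ and $m$ can be chosen, depending only on $\eta$ and the law of $G$, so that the following hold.
\begin{enumerate}
\item[(i)] The centres are saturated independently, with a common probability that is bounded away from zero for large $n$.
\item[(ii)] W.h.p.\ every centre satisfies
\begin{equation}\label{small}
\av{B_M+q^{-K}W_M^4}\le\frac1{n\log n}.
\end{equation}
\item[(iii)] For each sufficiently short fixed closed interval $I\subseteq[0,1]$, w.h.p.\ every centre satisfies
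\begin{equation}\label{large}
\av{\prod_{f=1}^K\min_{t\in I}e^{-2w_{f,M_f,a_f}(t)}}\ge e^{(2-\eta)rK}.
\end{equation}
\end{enumerate}
\end{proposition}

For a constant $H\ge1$, we call a centre \emph{$H$-regular} if \eqref{window} and \eqref{small} hold, $\|\gamma\|_\infty\le H$ and $\Lambda\le H$. Put $\psi(t,x)=e^{-l(t,x)}$ and $U(x)=\max_{t\in[0,1]}\psi(t,x)$. Since $1-\sigma(l)=\psi/(1+\psi)$,
\begin{equation}\label{tail}
|1-\sigma(l(t,x))-\psi(t,x)|\le U(x)^2 .
\end{equation}
In an $H$-regular centre $U(x)\le e^{H-\theta}\prod_fV_{f,a_f}$. As $\sum_zV_{f,z}^j\le\Sigma_f^j$, it follows that
\begin{equation}\label{moments}
\av{U^j}_a\le e^{jH}q^{-K}W_M^j\qquad(j\ge1).
\end{equation}

\section{Reduction scheme}

In this section we show that, to an efficient algorithm, the outcomes in a saturated centre look like draws from the baseline.

\subsection{Approximation by interactions of high order}

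Let $Q$ be the law of the outcome $y$ under the hazard $\lambda_0$, and let $p(y\mid x)$ be the density of the outcome under \eqref{model} with respect to $Q$. For $v=(v_f)\in(\F_2^b)^K$, let $|v|$ be the number of nonzero $v_f$ and let $\chi_v(a)=(-1)^{\sum_fv_f^\top a_f}$. We write $C_H$ for constants depending only on $H$ and $\rho$.

\begin{proposition}\label{approx}
In an $H$-regular centre there are functions $\xi_v(A,M,y)$ with
\[
\xi_v=0\ \text{ if }|v|<k,\qquad|\xi_v|\le\rho q^{-K},\qquad\int\xi_v\,dQ=0,
\]
such that the probability density $p^\circ(y\mid x)=1+\sum_v\xi_v(A,M,y)\chi_v(a)$ satisfies
\[
\av{\int\big(\sqrt p-\sqrt{p^\circ}\big)^2dQ}\le\frac{C_H}{n\log n}.
\]
\end{proposition}

\begin{proof}
For a continuous function $\varphi$ on $[0,1]$, put $\D\varphi(y)=\int_0^T\varphi\lambda_0-\delta\varphi(T)$. Under $Q$ both terms have mean $\int_0^1\varphi(t)\lambda_0(t)\exp(-\int_0^t\lambda_0)\,dt$. Together with $\Lambda\le H$ and the Cauchy--Schwarz inequality, this gives
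\begin{equation}\label{score}
\int\D\varphi\,dQ=0,\qquad|\D\varphi|\le(1+H)\|\varphi\|_\infty,\qquad\int(\D\varphi)^2dQ\le2(1+H)\int_0^1\varphi^2\lambda_0 .
\end{equation}
Let $\pi(t)=1-\sigma(l(t,x))$, so that $0\le\pi\le\min(1,U)$ and $p=(1-\delta\pi(T))\exp(\int_0^T\pi\lambda_0)$. The exponent lies in $[0,H]$, so a Taylor expansion gives $|p-1-\D\pi|\le C_HU^2$. By \eqref{tail} the same holds with $\psi$ in place of $\pi$. Hence, by \eqref{moments},
\begin{equation}\label{lin}
\av{\int(p-1-\D\psi)^2dQ}_a\le C_Hq^{-K}W_M^4 .
\end{equation}

For fixed $A$ and $M$, expand $\psi(t,x)=\sum_v\hat\psi_v(t)\chi_v(a)$. By \eqref{latent},
\begin{equation}\label{product}
\hat\psi_v(t)=e^{-\vartheta(t)-A\gamma(t)}\prod_{f=1}^K\Big(\frac1q\sum_z(-1)^{v_f^\top z}e^{-w_{f,M_f,z}(t)}\Big).
\end{equation}
Each factor in the product has modulus at most $\Sigma_f/q$. By Parseval's identity, the sum of its squares over $v_f\ne0$ is at most $q^{-1}\sum_zV_{f,z}^2$. Grouping the vectors $v$ according to the set $F=\{f:v_f\ne0\}$, we obtain
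\begin{equation}\label{fourier}
|\hat\psi_v(t)|\le e^Hq^{-K}W_M,\qquad\sum_{|v|<k}\hat\psi_v(t)^2\le e^{2H}B_M .
\end{equation}

Let $W_*=\rho e^{-H}/(1+H)$, and let $\mathcal M$ be any set with
\[
\{M:W_M\le W_*/2\}\subseteq\mathcal M\subseteq\{M:W_M\le W_*\}.
\]
Define $\xi_v=\D\hat\psi_v$ if $|v|\ge k$ and $M\in\mathcal M$, and $\xi_v=0$ otherwise. The three required properties follow from \eqref{score} and \eqref{fourier}. They imply $p^\circ\ge1-\rho$.

If $M\in\mathcal M$, then $1+\D\psi-p^\circ=\sum_{|v|<k}\chi_v\D\hat\psi_v$. By orthogonality, \eqref{score} and \eqref{fourier}, its mean square over $a$ and $y\sim Q$ is at most $C_HB_M$. If $M\notin\mathcal M$, then $1+\D\psi-p^\circ=\D\psi$. By \eqref{moments} its mean square is at most $C_Hq^{-K}W_M^2$, and $W_M^2\le4W_M^4/W_*^2$ for such $M$. Adding \eqref{lin} and using \eqref{small} gives $\av{\int(p-p^\circ)^2dQ}\le C_H/(n\log n)$. Finally, $(\sqrt p-\sqrt{p^\circ})^2\le(p-p^\circ)^2/(1-\rho)$.
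\end{proof}

\subsection{Simulation algorithm}

We now turn one noisy parity into one patient. Passing from a predicate to parities through its Fourier expansion is in the spirit of \cite{feige}. Encoding a short secret, so that dense linear equations become sparse ones, is an idea of \cite{jls,bbtv}.

Let $\ell=kL$. Identify $\F_2^L$ with the field of $2^L$ elements, and fix $K$ distinct points in it, which is possible for large $n$. Regard $s\in\F_2^\ell$ as a polynomial of degree less than $k$ over this field. Its value at the $f$th point is $\Gamma_fs$, for a binary $L\times\ell$ matrix $\Gamma_f$. If $k$ of these values vanish, then $s=0$. Define a permutation of the covariate values in a centre by
\[
\tau_s(A,M,a)=\big(A,\ M,\ (a_f+M_f\Gamma_fs)_{f\le K}\big).
\]

\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{a pair $(u,\zeta)\in\F_2^\ell\times\{-1,1\}$}
Draw $A$, $a$ and $v$ independently and uniformly.\;
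If $|v|<k$, draw $M$ uniformly. Otherwise draw $M$ uniformly among the solutions of $\sum_f\Gamma_f^\top M_f^\top v_f=u$.\;
Draw $y$ with density $1+\rho^{-1}q^K\zeta\,\chi_v(a)\,\xi_v(A,M,y)$ with respect to $Q$.\;
Output $x=(A,M,a)$ and $y$.\;
\caption{Simulation of one patient in an $H$-regular centre.}
\end{algorithm}

\begin{proposition}\label{sim}
Algorithm 1 is well defined. If its input is a noisy parity of $s$, then $x$ is uniform and $y$ has conditional density $p^\circ(y\mid\tau_sx)$. If its input is a uniform pair, then $x$ is uniform and $y\sim Q$ independently of $x$.
\end{proposition}

\begin{proof}
By Proposition~\ref{approx}, the function in step 3 takes values in $[0,2]$ and integrates to one.

Let $|v|\ge k$. If $s'$ is orthogonal to the image of the linear map $M\mapsto\sum_f\Gamma_f^\top M_f^\top v_f$, then $v_f^\top M_f\Gamma_fs'=0$ for every $f$ and every $M_f$. Thus $\Gamma_fs'=0$ whenever $v_f\ne0$, and so $s'=0$. The map is therefore onto. Since $u$ is uniform, $M$ is uniform given $(A,a,v)$. Hence $x$ is uniform and independent of $v$.

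For a noisy parity and $|v|\ge k$,
\[
\E[\zeta\mid x,v]=\rho(-1)^{u^\top s}=\rho\,\chi_v\big((M_f\Gamma_fs)_{f\le K}\big).
\]
Averaging the density in step 3 over $\zeta$ and the $q^K$ values of $v$ gives $p^\circ(y\mid\tau_sx)$. For a uniform pair, $\E[\zeta\mid x,v]=0$ and the average is $1$.
\end{proof}

\subsection{Hiding the treatment effects}

Fix an integer $J\ge1$. Let $\mathcal S$ be the event that at least $J$ centres are saturated, and on $\mathcal S$ let $\mathcal B$ consist of the first $J$ of them. We call a vector in $\{0,1\}^d$ \emph{correct} if it agrees with $Z$ at the $J$ treatment covariates of these centres.

\begin{proposition}\label{hide}
Under the LPN hypothesis, every efficient algorithm $\mathcal A$ with output in $\{0,1\}^d$ satisfies
\[
\Prob\big(\mathcal S,\ \mathcal A(D_n)\text{ is correct}\big)=2^{-J}\Prob(\mathcal S)+o(1).
\]
\end{proposition}

\begin{proof}
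For $\omega\in\mathcal S$ and $s\in\F_2^\ell$, define a parameter $\omega^s$ as follows. In each centre of $\mathcal B$, give level $(M_f,a_f)$ of factor $f$ the $m$ coefficient functions that $\omega$ gives to level $(M_f,a_f+M_f\Gamma_fs)$. Leave everything else unchanged. In these centres the outcome density under $\omega^s$ is $p(y\mid\tau_sx)$.

The event $\mathcal S$, the set $\mathcal B$ and the treatment coefficients are independent of the level coefficients, which are independent and identically distributed. Thus, for each $s$, the map $\omega\mapsto\omega^s$ preserves the prior restricted to $\mathcal S$. It also preserves the meaning of ``correct''.

Let $P_1(\omega)$ be the probability that $\mathcal A$ is correct on data generated from $\omega^s$, with $s$ uniform. Let $P_0(\omega)$ be the same probability when the outcomes in the centres of $\mathcal B$ are instead drawn from $Q$. The latter data do not involve the treatment coefficients of $\mathcal B$, whose signs at $t_0$ are independent and fair. Therefore
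\begin{equation}\label{avg}
\E[\one_{\mathcal S}P_1]=\Prob(\mathcal S,\ \mathcal A(D_n)\text{ is correct}),\qquad\E[\one_{\mathcal S}P_0]=2^{-J}\Prob(\mathcal S).
\end{equation}
Let $\mathcal S_H\subseteq\mathcal S$ be the event that all centres of $\mathcal B$ are $H$-regular and $\max_j\|g_j\|_\infty\le n$. We have $\E\|G\|_\infty^2<\infty$, because $\|G\|_\infty\le|G(0)|+\int_0^1|G'|$. So Proposition~\ref{prior} and Markov's inequality give $\lim_{H\to\infty}\limsup_n\Prob(\mathcal S\setminus\mathcal S_H)=0$. By \eqref{avg}, it is enough to prove that $|P_1-P_0|\to0$ uniformly on $\mathcal S_H$, for each fixed $H$.

Fix $\omega\in\mathcal S_H$ and consider the following test for LPN, which uses at most $n$ input pairs. Draw the centre of each of $n$ patients. Generate the patients outside $\mathcal B$ from $\omega$. Generate each patient in $\mathcal B$ by Algorithm 1, using a fresh input pair. Run $\mathcal A$ and accept if its output is correct.

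On uniform pairs, the test accepts with probability $P_0(\omega)$ by Proposition~\ref{sim}. On noisy parities of $s$, the simulated data have the law given by $\omega^s$, except that $p^\circ$ replaces $p$ in the centres of $\mathcal B$. The map $\tau_s$ preserves the uniform law. Squared Hellinger distance is subadditive over independent patients, and Hellinger distance bounds total variation distance. So by Proposition~\ref{approx} the test accepts with probability $P_1(\omega)+O((\log n)^{-1/2})$.

It remains to implement the test by a circuit of polynomial size. Any random quantity that is independent of the input can be generated in advance, and then fixed at a value that does not decrease the advantage. This covers the centre of each patient and the records of all patients outside $\mathcal B$. Step 2 of Algorithm 1 is Gaussian elimination.

For step 3, propose $y\sim Q$ and accept with probability equal to half the required density, making at most $n$ proposals per patient. Each proposal is accepted with probability $1/2$, so this limit costs at most $n2^{-n}$ in total variation. Generate the proposals in advance. For each proposal $(T,\delta)$, also generate $n^6$ independent times with density proportional to $\lambda_0$ on $[0,T]$. For $M\in\mathcal M$ we have $q^K|\hat\psi_v|\le1$ by \eqref{fourier}. Averaging over these times therefore evaluates the integral in $q^K\xi_v$ with mean absolute error $O(n^{-3})$.

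We now need $q^K\hat\psi_v$ at only polynomially many times, all known in advance. By \eqref{product}, each value is a product of $K+1$ numbers, which can be read from tables indexed by $A$ and by $(f,M_f,v_f)$. The same is true of $W_M$. The tables have polynomial size and entries of modulus at most $\exp(n^{O(1)})$. Storing polynomially many digits thus gives the products within $n^{-3}$. We take $\mathcal M$ to be the set on which the computed $W_M$ is at most $3W_*/4$, and clip computed probabilities to $[0,1]$. There are at most $n^2$ proposals, so these errors change the law of the simulated data by $O(1/n)$.

We have obtained a circuit of size $n^{O(1)}$ with advantage at least $|P_1(\omega)-P_0(\omega)|-o(1)$, uniformly in $\omega\in\mathcal S_H$. As $\ell=kL$ is of order $(\log n)^2$, this size is at most $2^{C\sqrt\ell}$ for a constant $C$. The LPN hypothesis finishes the proof.
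\end{proof}

\section{The exact posterior}

Let $N\le n$, and let $\tilde\omega$ be drawn from $\Pi(\cdot\mid D_N)$, independently of $\omega$ given $D_N$. A tilde marks quantities computed from $\tilde\omega$. Since the data come from the prior, the pairs $(\omega,D_N)$ and $(\tilde\omega,D_N)$ have the same law. This fact and a standard least squares argument give the next proposition, which is proved in the appendix.

\begin{proposition}\label{contract}
For each fixed $t\in[0,1]$, w.h.p.\ $\ \|S_{\tilde\omega}(t\mid\cdot)-S_\omega(t\mid\cdot)\|_{L^2(\mu_n)}^2\le n^{4\eta}/N$.
\end{proposition}

\subsection{Recovering the treatment effects}

\begin{proposition}\label{recover}
Suppose that $n^{5/6+\varepsilon}\le N\le n$. For each fixed centre, the probability that it is saturated and that $\gamma(t_0)$ and $\tilde\gamma(t_0)$ have different signs tends to zero.
\end{proposition}

\begin{proof}
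Fix $\epsilon_0>0$. Both $\gamma$ and $\tilde\gamma$ have the law of $G$, which is continuous and nonzero at $t_0$. So we can choose an interval $I=[t_1,t_2]\subseteq[0,1]$ of positive length, containing $t_0$, such that Proposition~\ref{prior}(iii) applies and, with probability at least $1-\epsilon_0$, neither function vanishes on $I$.

The variable $\nu=\int_I\lambda_0|1-e^{-\gamma}|$ is almost surely positive, and its law does not depend on $n$. Choose $H$ so that $\max(\Lambda,\|\gamma\|_\infty,1/\nu)\le H$ with probability at least $1-\epsilon_0$. Outside an event of probability $2\epsilon_0+o(1)$, the event in the statement implies all of the following:
\begin{itemize}
\item the centre is $H$-regular, \eqref{large} holds and $\nu\ge1/H$;
\item the bound of Proposition~\ref{contract} holds at $t_1$ and at $t_2$;
\item $\gamma$ and $\tilde\gamma$ have constant and opposite signs on $I$.
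\end{itemize}
We show that these are incompatible for large $n$.

For given $(M,a)$ and $A\in\{0,1\}$, let $S_A(t)$ be the survival function under $\omega$, and let $\Lambda_A$ be the integral of the hazard over $I$. Put
\[
\Xi=S_1(t_1)S_0(t_2)-S_1(t_2)S_0(t_1)=S_0(t_1)S_1(t_1)\big(e^{-\Lambda_0}-e^{-\Lambda_1}\big).
\]
Since $\sigma$ is increasing, $\Xi$ has the sign of $\gamma$ on $I$. Likewise $\tilde\Xi$ has the sign of $\tilde\gamma$, whatever the baseline of $\tilde\omega$. Hence $|\Xi|\le|\Xi-\tilde\Xi|$. The first expression for $\Xi$ is $1$-Lipschitz in each of its four arguments, and each treatment arm of the centre has $\mu_n$-mass $1/(2R)$. Therefore
\begin{equation}\label{upper}
\av{\Xi^2}\le16Rn^{4\eta}/N\le16K\,n^{-5/6-2\eta}.
\end{equation}

On the other hand, $|\Xi|\ge e^{-3H}|\Lambda_1-\Lambda_0|$. Treatment multiplies $\psi$ by $e^{-\gamma}$, and $\gamma$ has constant sign on $I$. So \eqref{window} and \eqref{tail} give
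\[
|\Lambda_1-\Lambda_0|\ge\nu\,e^{-\theta-\eta rK}\prod_f\min_Ie^{-w_{f,M_f,a_f}}-H\sum_{A=0}^1U(A,M,a)^2 .
\]
By \eqref{large} and $e^{rK}\le n^{1/6}$, the first term has mean square at least
\[
H^{-2}e^{-(7+4\eta)rK}e^{(2-\eta)rK}=H^{-2}e^{-5(1+\eta)rK}\ge H^{-2}n^{-5/6-\eta}.
\]
By \eqref{moments} and \eqref{small}, the second term has mean square at most $C_H/(n\log n)$, which is negligible in comparison. Thus $\av{\Xi^2}\ge n^{-5/6-\eta}/C_H$ for large $n$, contradicting \eqref{upper}. As $\epsilon_0$ was arbitrary, the proposition follows.
\end{proof}

\subsection{Proofs of the theorems}\label{sec:proofs}

If $j$ is the treatment covariate of a fixed centre $c$, Proposition~\ref{recover} says that
\begin{equation}\label{know}
\E\big[\one\{c\text{ is saturated}\}\,|\Pi(Z_j=1\mid D_N)-Z_j|\big]\to0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Take $R=1$, and let $\mathcal G_n$ be the event that the centre is saturated. Its probability is bounded away from zero by Proposition~\ref{prior}(i). Part (a) follows from \eqref{know}, and part (b) from Proposition~\ref{hide} with $J=1$.
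\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Take $R=K$ and $N=n$, and fix $J$. By Proposition~\ref{prior}(i), $\Prob(\mathcal S)\to1$ and the largest index of a centre in $\mathcal B$ is bounded in probability. Let $\mathcal C\subseteq\{0,1\}^d$ be the set of correct vectors for the true parameter, taken to be empty outside $\mathcal S$. Applying \eqref{know} to the first $c_0$ centres and then letting $c_0\to\infty$, we find that the posterior law of $Z$ gives $\mathcal C$ a mass that tends to one in probability.

For (a), consider the efficient algorithm with output $(\one\{\hat p_j>1/2\})_{j\le d}$. If all the errors are at most $a$ and the posterior mass of $\mathcal C$ exceeds $a+1/2$, this output is correct. By Proposition~\ref{hide}, the probability in (a) is at most $2^{-J}+o(1)$.

For (b), Proposition~\ref{hide} shows that the law of the output gives $\mathcal C$ an expected mass of at most $2^{-J}+o(1)$. Hence the expected total variation distance is at least $1-2^{-J}-o(1)$.

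The design does not depend on $J$, so letting $J\to\infty$ proves both parts.
\end{proof}

\section{Discussion}

Under the LPN hypothesis, the sigmoid survival model admits no general polynomial-time inference algorithm, even when the model and the prior are both right. This is consistent with the exactness of the thinning sampler: on our designs the chain has the correct invariant law but cannot approach it in polynomial time. The upper bound on the link makes thinning possible, and the approach to this bound is what hides the signal. Proposition~\ref{soft} shows that, with fixed hyperparameters, an unbounded convex link restores a polynomial guarantee.

A stronger hypothesis gives fewer covariates. The proofs use $L$ only through the conditions $2^L\ge K$, $K^22^{-bL}\to0$ and $2^{bL}\le n^\eta$, and through the hardness of LPN in dimension $kL$ for circuits of size $n^{O(1)}$. Suppose that LPN is hard for circuits of size $2^{c\ell/\log\ell}$, for some $c>0$. Then we may take $L=\lceil a_n\log\log n\rceil$ for any slowly diverging sequence $a_n$, and both theorems hold with $d=(\log n)^{O(a_n)}$.

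The results have limits. They are asymptotic, the constants are very large, and the designs are built for the purpose. In a saturated centre the treatment coefficient is of order one, but its average effect on survival probabilities is polynomially small. We have not treated other bounded links, unlimited follow-up, kernels of finite smoothness or inverse gamma variances, and we do not claim that the exponent $5/6$ is optimal. It remains open to characterise the designs for which the posterior is tractable.

\appendix

\section{Proof of Proposition~\ref{prior}}

\begin{proof}
(i) Different centres use different coefficient functions, which gives independence. The process $h$ is $K^{-1}$ times a sum of $K^2$ independent copies of $G$. So $\E h(0)^2+\E\int_0^1(h')^2$ is finite and does not depend on $n$, and the laws of $h$ are tight in $C[0,1]$. By the multivariate central limit theorem, $h$ converges in law to a centred Gaussian process with covariance $\kappa$.

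The support of this Gaussian process is the uniform closure of its reproducing kernel Hilbert space \cite[Lemma 5.1]{vz}. That space contains the restrictions to $[0,1]$ of the functions
\[
\varphi_a(t)=\int_{-a}^a\kappa(t-t')\,dt'\Big/\int_{-a}^a\kappa(t')\,dt',\qquad a>1 .
\]
Since $\kappa\ge0$, we have $\|\varphi_a-1\|_\infty\le\int_{a-1}^{a+1}\kappa\big/\int_{-a}^a\kappa$. This tends to zero as $a\to\infty$: either $\kappa$ is integrable and the numerator tends to zero, or the denominator diverges while the numerator stays bounded. Hence the support contains all constants. The open set of functions that defines saturation therefore has positive limiting probability, and the portmanteau theorem gives (i).

(ii) Let $C$ denote constants depending only on the law of $G$. By Lemma~\ref{lem} below, for each $r$ and all large $m$, the variable $V=\max_{[0,1]}e^{-w}$ satisfies $\E V^j\le C\sqrt r\,e^{j^2r/2}$ for $1\le j\le4$. As $q\ge e^r$,
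\[
\E(\Sigma_f/q)^2\le(\E V)^2+\E V^2/q\le Cre^r,\qquad\E\,\frac1q\sum_zV_{f,z}^2\le Cre^{2r}.
\]
The sum defining $B_M$ has at most $2^K$ terms, each with $|F|\le\eta K$. By independence of the factors,
\[
\E B_M\le(Cr)^Ke^{-2\theta}e^{(1+\eta)rK}=(Cr)^Ke^{-(6+\eta)rK}.
\]

Next expand $\Sigma_f^4$, and group its terms according to which of the four indices coincide. There are $15$ such patterns. A pattern whose classes have sizes $j_1,j_2,\dots$, summing to $4$, contributes at most $\prod_iq\,\E V^{j_i}$. Since $q\le2e^r$ and $1+j^2/2\le9j/4$ for $1\le j\le4$, we have $q\,\E V^j\le C\sqrt r\,e^{9jr/4}$. Thus $\E\Sigma_f^4\le Cr^2e^{9r}$, and
\[
\E\,q^{-K}W_M^4\le(Cr^2)^Ke^{-4\theta}e^{8rK}=(Cr^2)^Ke^{-(6+4\eta)rK}.
\]
Choose $r$ so that $Cr^2\le e^{\eta r/2}$ for the constants in both bounds, and so that $e^{\eta r}\ge4$. Then choose $m$ as in the lemma. Since $e^{6rK}\ge e^{-6r}n$, the left side of \eqref{small} has expectation $O(n^{-1-\eta/12})$. Markov's inequality and a union bound over at most $K$ centres give (ii).

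(iii) By stationarity and continuity, $\E\min_Ie^{-2w}\to\E e^{-2w(0)}$ as the length of $I$ tends to zero. By Lemma~\ref{lem}, this expectation is at least $e^{2r}/2$ for short $I$. The variable $\min_Ie^{-2w}$ has variance at most $\E V^4$, which is a constant. By Chebyshev's inequality, its average over the $2^{b(L+1)}$ levels of one factor is at least $e^{2r}/4\ge e^{(2-\eta)r}$, except with probability $O(2^{-bL})$. There are at most $K^2$ factors in all, so w.h.p.\ this holds for every factor. The left side of \eqref{large} is the product of $K$ such averages.
\end{proof}

\begin{lemma}\label{lem}
There is a constant $C$, depending only on the law of $G$, such that for each $r\ge1$ and all sufficiently large $m$, the process $w$ in \eqref{w} satisfies
\[
\E e^{-2w(0)}\ge\tfrac34e^{2r},\qquad\E\max_{[0,1]}e^{-jw}\le C\sqrt r\,e^{j^2r/2}\quad(1\le j\le4).
\]
\end{lemma}

\begin{proof}
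The moment generating function of $G(0)$ is finite near zero. Its Taylor expansion gives $\E e^{aw(0)}\to e^{a^2r/2}$ as $m\to\infty$, for each real $a$. This proves the first claim.

By the fundamental theorem of calculus and stationarity,
\[
\E\max_{[0,1]}e^{-jw}\le\E e^{-jw(0)}+j\,\E\big[|w'(0)|e^{-jw(0)}\big].
\]
Also $2\E[G(0)G'(0)]=\E[G(1)^2-G(0)^2]=0$. Hence $(w(0),w'(0))$ converges in law to a pair of independent centred Gaussian variables with variances $r$ and $r\varsigma^2$, where $\varsigma^2=\E G'(0)^2/\kappa(0)$. By H\"older's inequality,
\[
\E\big(|w'(0)|e^{-jw(0)}\big)^{3/2}\le\big(\E w'(0)^2\big)^{3/4}\big(\E e^{-6jw(0)}\big)^{1/4},
\]
which is bounded for large $m$. We may therefore pass to the limit, and obtain $\limsup_m\E\max e^{-jw}\le(1+j\varsigma\sqrt r)e^{j^2r/2}$. Take $C=2(1+4\varsigma)$.
\end{proof}

\section{Proof of Proposition~\ref{contract}}

\begin{proof}
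We first construct a finite set $\mathcal N$ of functions from $[0,1]^d$ to $[0,1]$, with $\log|\mathcal N|=O(n^{3\eta})$, such that w.h.p.\ some member is uniformly within $1/n$ of $S=S_\omega(t\mid\cdot)$.

Let $i=\lceil5/\eta\rceil$. By Assumption P, the $C^i[0,1]$ norm of $G$ has a finite second moment. As $d\le n^{2\eta}$, w.h.p.\ every $g_j$ has norm at most $n$. The unit ball of $C^i[0,1]$ has a uniform $a$-net of log-cardinality $O(a^{-1/i})$ \cite[Theorem 2.7.1]{vw}. So the ball of radius $n$ has an $n^{-4}$-net of log-cardinality $O(n^\eta)$.

W.h.p.\ $(\alpha,\beta)\in[1/\log n,\log n]^2$. On this square the map $(\alpha,\beta)\mapsto\lambda_0\in L^1[0,1]$ is bounded and Lipschitz, with constants polynomial in $\log n$. We cover the square by a grid of mesh $n^{-2}$. For any two parameters $\omega$ and $\omega^*$,
\[
|S_\omega(t\mid x)-S_{\omega^*}(t\mid x)|\le\|\lambda_0-\lambda_0^*\|_{L^1[0,1]}+\Lambda\sum_{j=0}^d\|g_j-g_j^*\|_\infty .
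\]
The product of the grid and the $d+1$ nets therefore gives the required set $\mathcal N$.

Let $\hat S$ be a least squares estimator in $\mathcal N$, based on the $N$ observed responses $Y=\one\{T^*>t\}$. Condition on $\omega$. For $\phi\in\mathcal N$, put $\Delta_\phi=(Y-\phi(X))^2-(Y-S(X))^2$, and let $\bar\Delta_\phi$ be its sample mean. With norms in $L^2(\mu_n)$,
\[
|\Delta_\phi|\le\min\big(1,2|\phi(X)-S(X)|\big),\qquad\E\Delta_\phi=\|\phi-S\|^2,\qquad\E\Delta_\phi^2\le4\|\phi-S\|^2 .
\]
Bernstein's inequality gives $\Prob(\bar\Delta_\phi\le\|\phi-S\|^2/2)\le\exp(-N\|\phi-S\|^2/35)$. By a union bound, w.h.p.\ every $\phi\in\mathcal N$ with $\|\phi-S\|^2\ge n^{4\eta}/(4N)$ has $\bar\Delta_\phi>n^{4\eta}/(8N)>2/n$. The member within $1/n$ of $S$ has $\bar\Delta_\phi\le2/n$. Hence w.h.p.\ $\|\hat S-S_\omega(t\mid\cdot)\|^2\le n^{4\eta}/(4N)$.

Since $\hat S$ depends only on $D_N$, and $(\tilde\omega,D_N)$ has the law of $(\omega,D_N)$, the same bound holds w.h.p.\ for $\tilde\omega$. The triangle inequality finishes the proof.
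\end{proof}

\section{Proof of Proposition~\ref{soft}}

\begin{proof}
Let $\kappa(t)=\kappa(0)e^{-t^2/(2\phi^2)}$. Comparing covariances shows that we may write
\[
g_j(t)=\sqrt{\kappa(0)}\;e^{-(t-t_0)^2/(2\phi^2)}\sum_{i\ge0}c_{ji}\frac{(t-t_0)^i}{\phi^i\sqrt{i!}},
\]
with independent standard normal $c_{ji}$. Then $Z_j=\one\{c_{j0}<0\}$.

Delete the terms with $i>\log n$ from the likelihood. Both $\sigma_+$ and $\log\sigma_+$ are $1$-Lipschitz, so the log-likelihood changes by at most
\[
\Delta=Cn\sum_{j=0}^d\ \sum_{i>\log n}\frac{|c_{ji}|}{\phi^i\sqrt{i!}}
\]
for a constant $C$. Under the posterior for the truncated likelihood, the deleted coefficients are still independent standard normal variables. The sum of their weights in $\Delta$ tends to zero, so $\E e^\Delta\to1$. The two posteriors are therefore $o(1)$ apart in total variation, uniformly in the data.

The remaining $O(n\log n)$ coefficients have negative log-density
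\[
\frac12\sum_{j,i}c_{ji}^2+\sum_{\text{patients}}\Big(\int_0^T\lambda_0(t)\,\sigma_+(l(t,X))\,dt-\delta\log\sigma_+(l(T,X))\Big)
\]
up to a constant, where $l$ is linear in the coefficients. The functions $\sigma_+$ and $-\log\sigma_+$ are convex, with second derivatives at most $1$. So the eigenvalues of the Hessian lie between $1$ and $n^{O(1)}$.

For such a density, the Langevin algorithm started from a Gaussian law centred at the mode reaches total variation error $1/n$ in polynomially many gradient steps \cite{dal}. Quadrature gives the gradient, and gradient descent gives the mode, to any inverse polynomial accuracy in polynomial time. The initial law and the transitions are Gaussian with inverse polynomial variances. Sufficiently small inverse polynomial errors therefore change the law of the signs by $o(1)$.
\end{proof}

\end{document}
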